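\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsfonts,amssymb}
\numberwithin{equation}{section}
\newsiamremark{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\ii}{{\mathrm i}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\be{{\mathbf e}}
\def\bg{{\mathbf g}}
\def\by{{\mathbf y}}
\def\bb{{\mathbf b}}
\def\bbf{{\mathbf f}}

\begin{document}

\title{Sharp $n\log n$ lower bounds for coefficient-robust prolongations and
preconditioners of logarithmic depth in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algebraic multigrid (AMG) aims at linear complexity together with estimates that do not
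depend on the coefficients. We prove that on a uniform two-dimensional grid with $n$ nodes
these goals are incompatible for linear circuits of logarithmic depth, whatever their
sparsity pattern and setup cost. For linear finite elements with tensor coefficients, a
symmetric positive definite preconditioner of depth $O(\log n)$ whose condition number is
bounded independently of the coefficients needs $\Omega(n\log n)$ operations in the worst
case. For the five-point scheme with scalar high contrast coefficients and large
$K\le\sqrt n/4$, a prolongation with at most $n/K$ columns and $O(\log K)$ factors needs
$\Omega(n\log K)$ nonzeros in the worst case to have the diagonally weighted strong
approximation property uniformly in the contrast. For the same matrices, $n$ nonzeros give
the weak approximation property. Nested dissection attains both lower bounds. We do not
quantify the contrast at which they take effect. We also show that nested dissection is an
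optimal way to apply the exact inverse in depth $O(\log n)$ for almost every five-point
matrix with edge weights in $[1,2]$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Algebraic multigrid solves a sparse symmetric positive definite (SPD) system $A\bu=\bbf$ of
order $n$ by means of coarse spaces that are adapted to $A$ (see, e.g., \cite{MLBFP}).
Ideally, one cycle costs $O(n)$ operations and its convergence factor does not depend on the
coefficients of the underlying equation. For diagonally dominant matrices, preconditioners
of this quality exist: Lee, Peng and Spielman \cite{LPS} obtain a bounded condition number
with $O(n)$ work and parallel depth $O(\log n\,(\log\log n)^2)$. For an arbitrary SPD matrix
on a two-dimensional grid, nested dissection \cite{George,PanReif} applies $A^{-1}$ in
$O(n\log n)$ operations. In two dimensions, the question is therefore whether a multilevel
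method can save this logarithm for all coefficients.

The same question arises when coarse spaces are used for upscaling. Hu and Vassilevski
\cite{HV}, extending a construction of M{\aa}lqvist and Peterseim \cite{MP}, showed that an
aggregation-based space with the {\em weak approximation property} (WAP) can be modified into
a space of equal dimension with the {\em strong approximation property} (SAP). In a
diagonally weighted norm, their estimate is independent of the contrast of the coefficient.
The modified prolongation is dense, however, and its sparse polynomial approximations satisfy
the estimate only up to a perturbation term. In the related method of \cite{CEL}, the
supports grow with the logarithm of the contrast. One would like to know whether a better
construction could avoid such losses.

The lower bounds we are aware of restrict the method or are conditional. The classical bound
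of order $n\log n$ in \cite{George,HMR} counts the fill of Gaussian elimination. Ye
\cite{Ye} treats multiscale spaces whose basis functions are locally supported and locally
computed. The bounds in \cite{DEM} concern algorithms that access $A$ through matrix-vector
products. The results of \cite{KZ,Augenstein} reduce general linear systems to structured
ones, and so give relative hardness.

In this paper, we show that the logarithm cannot be saved. We measure a method by the number
$s$ of multiplications needed to apply it and by the number $\ell$ of its sequential stages.
No assumption is made on its sparsity pattern, on the size of its entries, or on how they are
found. Our main result, Theorem~\ref{thm:main}, concerns a family of anisotropic finite
element problems on a uniform mesh. If the conjugate gradient method with an SPD
preconditioner reduces the error in $m$ steps by a factor independent of the anisotropy, then
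\[
n+s\ \ge\ c\,\frac{n\log n}{\log(2+m\ell/\log n)} .
\]
This is of order $n\log n$ when $m\ell=O(\log n)$, and it is superlinear when
$m\ell=n^{o(1)}$. In particular, the theorem of \cite{LPS} does not extend to scalar finite
element matrices in the plane. Galerkin multigrid with $O(\log n)$ levels and sequential
Gauss--Seidel smoothing is covered as well (Corollary~\ref{cor:mg}). For isotropic high
contrast problems, we determine the cost of passing from the WAP to the weighted SAP with
coarsening factor $K$ and $O(\log K)$ levels: it is a factor of order $\log K$
(Theorem~\ref{thm:sap}). These results are about estimates that hold for arbitrarily large
contrast, and we do not determine how large the contrast has to be. For exact inversion, no
contrast is needed (Theorem~\ref{thm:direct}).

The idea is that a robust method must reproduce, in the limit of infinite contrast, all
solutions of a discrete transport equation. We bound the cost of doing so by the dimension
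counting method of Shoup and Smolensky \cite{SS} (see also \cite{KV}). The difficulty is
that the equation has only $O(n)$ parameters and is solved sequentially in $O(n)$ operations.
The main new step is to show that the incidence matrix of a suitable family of digital lines
has a minor of size $n^{cn}$.

Section~\ref{sec:prelim} recalls the approximation properties, defines the cost model, and
gives the upper bounds. The estimate for the minors is proved in Section~\ref{sec:minors},
and Section~\ref{sec:transport} turns it into a lower bound for the transport equation.
Coarse spaces for high contrast problems are treated in Section~\ref{sec:sap}, and
preconditioners in Section~\ref{sec:precond}. We conclude in Section~\ref{sec:concl}.

\section{Approximation properties and complexity in AMG}\label{sec:prelim}
In this section, we fix the notation and the measure of cost. The unknowns are indexed by the
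grid $\{0,\dots,N-1\}^2$, so $n=N^2$, and grid vectors are extended by zero outside the
grid. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

\subsection{The Weak and Strong Approximation Properties}
Let $D$ be a diagonal matrix with $\bv^TA\bv\le\bv^TD\bv$. A prolongation
$P\in\R^{n\times n_c}$ has the WAP with constant $\eta_w$ if
\begin{equation}\label{WAP}
\min_{\bv_c}\|\bv-P\bv_c\|_D\le\eta_w\|\bv\|_A\quad\text{for all }\bv\in\R^n .
\end{equation}
We say that it has the (weighted) SAP with constant $\eta$ if
\begin{equation}\label{SAP}
\min_{\bu_c}\|\bu-P\bu_c\|_A\le\eta\,\|D^{-\frac12}A\bu\|\quad\text{for all }\bu\in\R^n .
\end{equation}
By \cite[Theorem 3.3]{HV}, an aggregation-based $P$ that satisfies \eqref{WAP} has a
modification with the same number of columns that satisfies \eqref{SAP} with $\eta=\eta_w$.
The weighted form \eqref{SAP} is the one applied to high contrast coefficients in
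\cite[Section 5]{HV}, and it is the only form considered here.

\subsection{Size and Depth}
A {\em linear circuit} is a finite directed acyclic graph with real edge weights and with
designated input and output vertices. Inputs have no incoming edges. Every other vertex holds
the weighted sum of the values of its predecessors. The {\em size} is the number of edges,
and the {\em depth} is the length of a longest path. A circuit of depth at most $\ell$
computes a matrix whose entries are polynomials of degree at most $\ell$ in the weights.

For example, a product $P_1\cdots P_\ell$ has size $\sum_j\nnz(P_j)$ and depth at most
$\ell$. A V-cycle with $O(\log n)$ levels and a fixed number of Jacobi steps on each level
has depth $O(\log n)$, with or without Galerkin coarse matrices.

All our lower bounds are expressed through the function
\begin{equation}\label{sigma}
\sigma(K,\ell)=c_0\max\left\{K^{c_0/\ell},\ \frac{\log K}{\log(2+\ell/\log K)}\right\},
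\end{equation}
where $K\ge2$ and $\ell\ge1$ are integers and $c_0\in(0,\frac16)$ is an absolute constant,
fixed in the proof of Theorem~\ref{thm:core}. We will show that circuits with
$n+s\le n\,\sigma(K,\ell)$ are too small. For given $N$ and $K$, this inequality bounds both
$s$ and $\ell$, because $\sigma(K,\ell)$ decreases to $c_0<1$ as $\ell\to\infty$. After
unused vertices are deleted, it is therefore satisfied by only {\em finitely many} graphs
with at most $n$ inputs and $n$ outputs.

\subsection{Nested Dissection}\label{sec:nd}
We recall the construction of \cite{George,PanReif} in the form of a multilevel method.
Let $A$ be SPD and couple only nodes $a,b$ with $\|a-b\|_\infty\le1$. Let $\Sigma$ be a set
with at most two nodes in each grid row, and put
\[
\Gamma_j=\Sigma\cup\{a:\ 2^j\text{ divides }a_1+1\text{ or }a_2+1\},\qquad 1\le 2^j\le2N .
\]
Let $A_j$ be the Schur complement of $A$ on $\Gamma_j$, so that $A_0=A$. Block elimination
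gives
\begin{equation}\label{ND}
A_{j-1}^{-1}=F_j+P_jA_j^{-1}P_j^T .
\end{equation}
Here $F_j$ is the inverse of the principal block of $A_{j-1}$ on
$\Gamma_{j-1}\setminus\Gamma_j$, padded with zeros, and $P_j$ is the $A_{j-1}$-harmonic
extension from $\Gamma_j$. The grid lines in $\Gamma_j$ form $O(n/4^j)$ cells. A node of
$\Gamma_{j-1}\setminus\Gamma_j$ is coupled in $A_{j-1}$ only to the $O(2^j)$ nodes of
$\Gamma_{j-1}$ in its own closed cell. Hence $F_j$ and $P_j$ have $O(n)$ nonzeros. For
$\Sigma=\emptyset$, the set $\Gamma_j$ is empty once $2^j>N$. This gives the following
known result.

\begin{proposition}\label{prop:nd}
For every such $A$, the inverse is computed by a circuit of size $O(n\log n)$ and depth
$O(\log n)$, with absolute constants.
\end{proposition}

\section{Incidence matrices of digital lines}\label{sec:minors}
In this section, we construct digital lines whose incidence matrix has a large minor. Fix an
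integer $L\ge4$ and an irrational $\alpha\in(0,1)$. Let $w_u$ be the fractional part of
$u\alpha$, and define
\[
h_t(\lambda)=\#\{1\le u\le t:\ w_u<\lambda\},\qquad 0\le t\le L,\quad0<\lambda<1 .
\]
We regard $t\mapsto h_t(\lambda)$ as a digital line of slope $\lambda$. Lines defined by such
thresholds appear in \cite{CPS}, and in \cite{BH} as unique shortest paths. The points
$w_1,\dots,w_L$ cut $(0,1)$ into $L+1$ open intervals, and we choose one slope $\lambda_r$,
$0\le r\le L$, in each. For $z=e^{2\pi\ii\nu}$, let
\[
R_\nu=\big(z^{h_t(\lambda_r)}\big)_{r,t=0}^L ,
\]
and let $\mu_\nu(\alpha)$ be the largest modulus of a minor of $R_\nu$.

We estimate the mean of $\log\mu_\nu$ over $\alpha$ by Herman's subharmonicity method
\cite{Herman}. The choice of the holomorphic function was suggested by the formula for sums
of Lyapunov exponents in \cite{EKZ}, but no result of that theory is used. Throughout the
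section, $\frac14\le\nu\le\frac12$, $p=\lfloor\nu L\rfloor$, $q=e^{2\pi\ii\alpha}$, and $C$
denotes absolute constants. Powers are principal values.

\subsection{An Electrostatic Estimate}
For $\zeta=e^{2\pi\ii\lambda}$, define
\[
W(\lambda)=\prod_{u=1}^L(1-q^u/\zeta)^{-\nu},\qquad
V=\prod_{1\le u<u'\le L}|q^u-q^{u'}| .
\]
Let $\delta\le1/L$ be the smallest distance in $\R/\Z$ between two of the points $w_u$. The
set of $\alpha$ with $\delta<x$ has measure at most $2Lx$, and $\log|1-q^j|$ has mean zero
for $j\ne0$. Therefore,
\begin{equation}\label{means}
\int_0^1\log\frac1\delta\,d\alpha\le\log(2L)+1,\qquad\int_0^1\log V\,d\alpha=0 .
\end{equation}
The next lemma is a version of Onsager's inequality \cite{Onsager}.

\begin{lemma}\label{lem:onsager}
With $\zeta_i=e^{2\pi\ii x_i}$, we have
\[
\int_{[0,1]^p}\prod_{i<j}|\zeta_i-\zeta_j|\prod_{i=1}^p|W(x_i)|\,dx
\le C^L\,\delta^{-(p+\nu^2L)/2}\,V^{-\nu^2}.
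\]
\end{lemma}
\begin{proof}
Place a charge $1$ at each $\zeta_i$ and a charge $-\nu$ at each $q^u$. Denote all these
points by $\omega_a$ and their charges by $c_a$. The integrand multiplied by $V^{\nu^2}$
equals $e^U$, where $U=\sum_{a<b}c_ac_b\log|\omega_a-\omega_b|$. Let $r=1-\delta\ge\frac12$.
Since $|1-r\omega\bar\omega'|^2=\delta^2+r|\omega-\omega'|^2$ on the unit circle, we have
\[
\log|\omega-\omega'|=\log|1-r\omega\bar\omega'|+\tfrac12\log\tfrac1r-\chi(\omega,\omega'),
\qquad
\chi=\tfrac12\log\Big(1+\frac{\delta^2}{r|\omega-\omega'|^2}\Big)\ge0 .
\]
We treat the three terms in turn. First,
\[
\sum_{a,b}c_ac_b\log|1-r\omega_a\bar\omega_b|
=-\sum_{j\ge1}\frac{r^j}{j}\Big|\sum_ac_a\omega_a^j\Big|^2\le0 ,
\]
and the diagonal terms on the left add up to $(p+\nu^2L)\log\delta$. Second,
$\sum_{a<b}c_ac_b\le\frac12(p-\nu L)^2\le\frac12$. Third, pairs of like charges contribute
$-c_ac_b\chi\le0$. Altogether,
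\[
U\le\tfrac12(p+\nu^2L)\log\tfrac1\delta+1+\sum_{i=1}^p\log\Phi(x_i),\qquad
\Phi(x)=\exp\Big(\nu\sum_{u=1}^L\chi(e^{2\pi\ii x},q^u)\Big).
\]
It remains to show that $\int_0^1\Phi\le C$. Let $d_1\le d_2\le\cdots$ be the distances in
$\R/\Z$ from $x$ to the points $w_u$. The corresponding chords have length at least $4d_j$,
and $d_j\ge(j-1)\delta/2$. Hence
\[
\Phi(x)\le\prod_{j=1}^L\big(1+\delta^2/d_j^2\big)^{1/4}
\le e^2\big(1+(\delta/d_1)^{1/2}\big).
\]
Finally, $\int_0^1(\delta/d_1)^{1/2}dx\le1+2L\int_0^\delta(\delta/y)^{1/2}dy=1+4L\delta\le5$.
\end{proof}

\subsection{Averaging over the Rotation Number}
We now prove the main estimate of this section.

\begin{theorem}\label{thm:minor}
For $\frac14\le\nu\le\frac12$,
\[
\int_0^1\log\mu_\nu(\alpha)\,d\alpha\ \ge\ \tfrac12\,\nu(1-\nu)\,L\log L-CL .
\]
\end{theorem}
\begin{proof}
Put $v_t(\lambda)=z^{h_t(\lambda)}$. For $1\le t\le L$, let $\widetilde v_t=v_t$ on
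$(w_t,1)$ and $\widetilde v_t=z^tv_t$ on $(0,w_t)$. We have $v_t=zv_{t-1}$ on the first
interval and $v_t=v_{t-1}$ on the second. Thus
\begin{equation}\label{vtilde}
\widetilde v_t=a_tv_t+b_tv_{t-1},\qquad b_t=\frac{z^t-1}{1-\bar z},\quad a_t=z^t-b_t,
\qquad|a_t|+|b_t|\le4 ,
\end{equation}
where we used $|1-z|\ge\sqrt2$.

We first compute the Fourier coefficients of $W\widetilde v_t$. For $0<\phi<1$,
\begin{equation}\label{branch}
\big(1-e^{\pm2\pi\ii\phi}\big)^{-\nu}=(2\sin\pi\phi)^{-\nu}e^{\mp\ii\pi\nu(\phi-1/2)} .
\end{equation}
Take $\phi=\lambda-w_u+1-1_{\{w_u<\lambda\}}$, which is the fractional part of $\lambda-w_u$.
Then \eqref{branch} gives
\[
z^{1_{\{w_u<\lambda\}}}(1-q^u/\zeta)^{-\nu}
=e^{2\pi\ii\nu(\lambda-w_u+1/2)}(1-\zeta/q^u)^{-\nu}.
\]
We multiply these identities for $u\le t$. Up to a factor of modulus one that does not depend
on $\lambda$, the product $Wv_t$ equals
\[
e^{2\pi\ii\nu t\lambda}\prod_{u\le t}(1-\zeta/q^u)^{-\nu}\prod_{u>t}(1-q^u/\zeta)^{-\nu}.
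\]
Now substitute $\phi=\lambda-w_t+1_{\{\lambda<w_t\}}$ and $\xi=e^{2\pi\ii\phi}=\zeta/q^t$.
The factor $z^t$ in the definition of $\widetilde v_t$ accounts for the jump of $\phi$. For
every integer $k$, we obtain
\begin{equation}\label{fourier}
\int_0^1\zeta^{-k}\,W\widetilde v_t\,d\lambda=c_t\,q^{-kt}I_{k,t}(q),\qquad|c_t|=1,
\end{equation}
where $c_t$ does not depend on $k$, and
\[
I_{k,t}(\omega)=\int_0^1e^{2\pi\ii(\nu t-k)\phi}(1-\xi)^{-\nu}
\prod_{j=1}^{t-1}(1-\omega^j\xi)^{-\nu}\prod_{j=1}^{L-t}(1-\omega^j\bar\xi)^{-\nu}\,d\phi .
\]
The function $I_{k,t}$ is holomorphic in the disk $|\omega|<1$.

Choose $t_k=\lceil k/\nu\rceil$ for $1\le k\le p$, so that $1\le t_1<\dots<t_p\le L$, and set
\[
f(\omega)=\omega^{\sum_kkt_k}\det\big(\omega^{-kt_l}I_{k,t_l}(\omega)\big)_{k,l=1}^p .
\]
In the expansion of the determinant, a permutation $\tau$ carries the power
$\sum_kk(t_k-t_{\tau(k)})$ of $\omega$. By the rearrangement inequality, this power is
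positive unless $\tau$ is the identity. Hence $f$ is holomorphic in the disk, and
$f(0)=\prod_kI_{k,t_k}(0)$. The number $x=\nu t_k-k-\nu/2$ satisfies $|x|\le\frac14$, so
\eqref{branch} gives
\[
|I_{k,t_k}(0)|=\Big|\int_0^1(2\sin\pi\phi)^{-\nu}e^{2\pi\ii x(\phi-1/2)}d\phi\Big|
\ge2^{-\nu}\cos\frac\pi4\ge\frac12 .
\]
By Jensen's inequality, $\int_0^1\log|f(\varrho q)|\,d\alpha\ge-p\log2$ for $0<\varrho<1$.

Next, we let $\varrho\to1$. We have $|1-y\omega|\ge\frac12|1-\omega|$ for $0\le y\le1$ and
$|\omega|=1$. The integrand of $I_{k,t}(\varrho q)$ is therefore bounded by
$2^L|W(\lambda)|$. Moreover, $|W|\le\delta^{-L}\sum_u|\zeta-q^u|^{-\nu}$, because all points
$q^u$ except the nearest one are at distance at least $\delta$ from $\zeta$. By dominated
convergence, $f(\varrho q)\to f(q)$ for irrational $\alpha$. The same bounds show that
$\log|f(\varrho q)|\le C_L(1+\log\frac1\delta)$, with $C_L$ depending only on $L$. This
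majorant is integrable by \eqref{means}, and the reverse Fatou lemma yields
\begin{equation}\label{jensen}
\int_0^1\log|f(q)|\,d\alpha\ge-p\log2 .
\end{equation}

Finally, we bound $|f(q)|$ from above. By \eqref{fourier} and the integral form of the
Cauchy--Binet formula,
\[
|f(q)|=\frac1{p!}\left|\int_{[0,1]^p}\det\big(\zeta_i^{-k}\big)_{i,k}\,
\det\big(\widetilde v_{t_l}(x_i)\big)_{i,l}\prod_{i=1}^pW(x_i)\,dx\right| .
\]
The first determinant has modulus $\prod_{i<j}|\zeta_i-\zeta_j|$. For almost every $x_i$, the
vector $(v_t(x_i))_t$ is a row of $R_\nu$. By \eqref{vtilde} and multilinearity, the second
determinant thus has modulus at most $4^p\mu_\nu(\alpha)$. Lemma~\ref{lem:onsager} now gives
\[
|f(q)|\le\frac{C^L}{p!}\,\mu_\nu(\alpha)\,\delta^{-(p+\nu^2L)/2}\,V^{-\nu^2}.
\]
We take logarithms, integrate over $\alpha$, and use \eqref{means} and \eqref{jensen}:
\[
\int_0^1\log\mu_\nu\,d\alpha\ge\log p!-\tfrac12(\nu+\nu^2)L\log L-CL .
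\]
Since $\log p!\ge\nu L\log L-CL$, the proof is complete.
\end{proof}

The same parameter $\alpha$ is averaged for all $\nu$, so we can sum over the frequencies.
Given an integer $Q$, let $R$ be the incidence matrix of all translates of our lines on a
cylinder of circumference $Q$. That is, for $0\le r,t\le L$ and $y,y'\in\Z/Q\Z$,
\[
R_{(r,y),(t,y')}=1\ \text{ if }y'\equiv y+h_t(\lambda_r)\pmod Q,\qquad
R_{(r,y),(t,y')}=0\ \text{ otherwise}.
\]

\begin{corollary}\label{cor:minor}
There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and $Q\ge20$, there is an
irrational $\alpha$ for which $R$ has a minor of modulus at least $\exp(QL\log L/60)$.
\end{corollary}
\begin{proof}
The discrete Fourier transform in $y$ shows that $R$ is unitarily equivalent to the direct
sum of the matrices $R_{j/Q}$, $0\le j<Q$. For any matrix $X$, the determinant
$\det(I+X^*X)$ is the sum of the squared moduli of all minors of $X$, including the empty
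one. The matrix $R$ has at most $4^{Q(L+1)}$ minors. If $\mu$ is their largest modulus, then
\[
4^{Q(L+1)}\mu^2\ge\det(I+R^TR)\ge\prod_{Q/4\le j\le Q/2}\mu_{j/Q}(\alpha)^2 .
\]
The product has at least $Q/5$ factors, and $\frac12\nu(1-\nu)\ge\frac3{32}$ for each of
them. By Theorem~\ref{thm:minor}, the mean of $\log\mu$ over $\alpha$ is at least
$\frac3{160}QL\log L-CQL$. This exceeds $QL\log L/60$ for large $L$.
\end{proof}

\section{The cost of a discrete transport equation}\label{sec:transport}
In this section, we show that the solutions of a simple recursion cannot be parametrized with
few variables and low degree. Write $|a|=a_1+a_2$ for a grid node $a$, and let
\[
\T=\{a:|a|\le N-2\},\qquad S=\{a:|a|=N-2\},\qquad\T^\circ=\T\setminus S .
\]
Given weights $x_{a,1},x_{a,2}>0$ and data $\bg\in\R^S$, the recursion
\begin{equation}\label{recursion}
u(a)=x_{a,1}\,u(a+e_1)+x_{a,2}\,u(a+e_2)\quad(a\in\T^\circ),\qquad\bu|_S=\bg,
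\end{equation}
has a unique solution $\bu=G[x]\bg\in\R^\T$. For $\theta\in(0,1)^{\T^\circ}$, we write
$G(\theta)$ for the matrix $G[x]$ with $x_{a,1}=\theta_a$ and $x_{a,2}=1-\theta_a$. The
general case reduces to this one. Indeed, if $\varphi=G[x]\mathbf 1>0$ and
$\theta_a=x_{a,1}\varphi(a+e_1)/\varphi(a)$, then
\begin{equation}\label{doob}
G[x]=\diag(\varphi)\,G(\theta).
\end{equation}

\subsection{Sums of Lattice Paths}
We need a lattice version of the known topological fact that a sum of $d$ arcs in $\R^d$ with
independent chords is a large set (cf. \cite{BJJ}).

\begin{lemma}\label{lem:paths}
Let $\by_1,\dots,\by_d:\{0,\dots,T\}\to\Z^d$ start at the origin, and let every increment
$\by_i(\tau+1)-\by_i(\tau)$ be zero or a standard basis vector. Then the number of distinct
sums $\sum_i\by_i(\tau_i)$ is at least $|\det(\by_1(T),\dots,\by_d(T))|$.
\end{lemma}
\begin{proof}
Assume that the determinant is nonzero. Interpolate $\by_i$ linearly, and extend it to $\R$
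by $\by_i(\tau+T)=\by_i(\tau)+\by_i(T)$. The map $Y(\tau)=\sum_i\by_i(\tau_i)$ is an
invertible linear map plus a bounded continuous one. By Brouwer's theorem, it maps $\R^d$
onto $\R^d$. The translates of $Y([0,T]^d)$ by the lattice generated by the vectors
$\by_i(T)$ thus cover $\R^d$. Hence the volume of $Y([0,T]^d)$ is at least the modulus of the
determinant. On each cell $\tau+[0,1]^d$ with $\tau\in\Z^d$, the map $Y$ is affine, and its
image is either a null set or the unit cube $Y(\tau)+[0,1]^d$. The volume is therefore at most
the number of distinct sums.
\end{proof}

\subsection{Independent Products of Entries}
We now let the weights degenerate, so that each entry of a solution is dominated by one digital
line.

\begin{lemma}\label{lem:products}
There are absolute constants $c_1>0$ and $K_0$ with the following property. For
$K_0\le K\le N$, there are at least $K^{c_1n}$ monomials of degree at most $n$ in the entries
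of a matrix $U\in\R^{\T\times K}$ that are linearly independent as functions on the set
$\{G[x]X:\ x>0,\ X\in\R^{S\times K}\}$.
\end{lemma}
\begin{proof}
Let $Q=\lfloor(N-2)/2\rfloor$, $L=\lfloor K/4\rfloor-1$, and $J=\lfloor Q/(L+1)\rfloor$. For
large $K_0$, we have $L\ge\max\{L_0,\sqrt K\}$, $Q\ge\max\{20,N/4\}$, and $JL\ge Q/4$. Take
$\alpha$ from Corollary~\ref{cor:minor}.

Put $j_i=Q+i(L+1)$ for $0\le i<J$. A node $a$ with $|a|=j_i+t$, $0\le t\le L$, lies in
$\T^\circ$, and we give it the label $(i,t,a_1\bmod Q)$. We attach a positive variable to
each label. Let $\xi_a$ be the variable of the label of $a$, and let $\xi_a=1$ if $a$ has no
label. Define thresholds by $\vartheta_{j_i+t-1}=w_t$ for $1\le t\le L$, and by
$\vartheta_j=1$ for all other $j$. Number the columns from $0$. For $\epsilon>0$, choose
\[
x_{a,1}=\xi_a\,\epsilon^{\vartheta_{|a|}},\qquad x_{a,2}=\xi_a,\qquad
X_{b,r}=\epsilon^{-\lambda_rb_1}\quad(b\in S,\ 0\le r\le L),
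\]
and set the remaining columns of $X$ to zero.

The entry $U_{a,r}$ of $U=G[x]X$ is a sum over the paths from $a$ to $S$ with steps $e_1$ and
$e_2$. The exponent of $\epsilon$ on a path is
$-\lambda_ra_1+\sum(\vartheta_{|b|}-\lambda_r)$, where the sum is over the nodes $b$ at which
the path takes the step $e_1$. This exponent has a unique minimizer, namely the path that
takes $e_1$ exactly when $\vartheta_{|b|}<\lambda_r$. We call it the $r$-ray from $a$. After
division by a power of $\epsilon$, the entry $U_{a,r}$ converges as $\epsilon\to0$ to the
product of the $\xi_b$ along this ray.

For $\rho=(i,r,y)$ with $0\le y<Q$, consider the $r$-ray from $(y,j_i-y)$, and denote its
nodes by $a_\rho(0),a_\rho(1),\dots$. For $t\le L$, the node $a_\rho(t)$ has the label
$(i,t,y+h_t(\lambda_r)\bmod Q)$. For $0\le\tau\le L+1$, let $\by_\rho(\tau)$ be the sum of
the standard basis vectors indexed by the labels of $a_\rho(0),\dots,a_\rho(\tau-1)$. The
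vectors $\by_\rho(L+1)$ are the rows of a block diagonal matrix with $J$ blocks equal to $R$.
This matrix has order $JQ(L+1)\le n$, and it has a minor of modulus at least
$\exp(JQL\log L/60)\ge K^{c_1n}$.

Let $\rho$ range over the rows of this minor, and consider the products
\[
\prod_\rho U_{a_\rho(\tau_\rho),\,r(\rho)},\qquad0\le\tau_\rho\le L+1 ,
\]
where $r(\rho)$ is the second component of $\rho$. The $r$-ray from $a_\rho(\tau)$ is the
tail of the $r$-ray from $a_\rho(0)$. After normalization, such a product therefore converges
to the monomial in $\xi$ with exponent vector $\mathbf m-\sum_\rho\by_\rho(\tau_\rho)$, where
$\mathbf m$ is fixed. We apply Lemma~\ref{lem:paths} to the projections of the paths
$\by_\rho$ onto the columns of the minor. It shows that at least $K^{c_1n}$ distinct exponent
vectors occur. Select one product for each of them. Distinct monomials in $\xi$ are linearly
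independent, so their evaluation matrix at suitable positive points is nonsingular. The
evaluation matrix of the normalized products at the same points is then nonsingular for small
$\epsilon$.
\end{proof}

\subsection{The Dimension Count}
Let $2\le K\le N$. We call a polynomial map $\Theta:\R^k\to\R^{\T\times K}$ {\em small} if,
for some $\ell\ge1$ with $\sigma(K,\ell)\ge1$, it has $k\le10n\,\sigma(K,\ell)$ variables and
degree at most $3\ell$. The following argument is the count of \cite{SS}.

\begin{theorem}\label{thm:core}
The constant $c_0$ in \eqref{sigma} can be chosen so that, for every small map $\Theta$,
there is a polynomial on $\R^{\T\times K}$ that vanishes on the image of $\Theta$ but not at
all matrices $G(\theta)X$ with $\theta\in(0,1)^{\T^\circ}$ and $X\in\R^{S\times K}$.
\end{theorem}
\begin{proof}
Write $\sigma=\sigma(K,\ell)$. For small $c_0$, the condition $\sigma\ge1$ forces $K\ge K_0$.
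Suppose that no such polynomial exists. Consider the map
$\Theta'=\diag(\varphi)\Theta$, with the entries of $\varphi\in\R^\T$ as additional
variables. If a polynomial $F$ vanishes on the image of $\Theta'$, then for each $\varphi$
the polynomial $U\mapsto F(\diag(\varphi)U)$ vanishes on the image of $\Theta$. By our
assumption and \eqref{doob}, $F$ then vanishes at all matrices $G[x]X$.

Consequently, the monomials of Lemma~\ref{lem:products} remain linearly independent after
composition with $\Theta'$. The compositions have degree at most $4n\ell$ in at most
$11n\sigma$ variables. Polynomials of degree at most $b$ in $a$ variables form a space of
dimension $\binom{a+b}a\le e^{\psi(a,b)}$, where
\[
\psi(a,b)=a\log(1+b/a)+b\log(1+a/b).
\]
The function $\psi$ is increasing in both arguments and homogeneous of degree one. Hence
\begin{equation}\label{count}
c_1\log K\le11\,\psi(\sigma,\ell).
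\end{equation}
If $\sigma=c_0K^{c_0/\ell}$, then $\sigma\ge1$ and $2ec_0<1$ give
\[
\psi(\sigma,\ell)\le\ell+\ell\log(1+\sigma)\le\ell\log(2e\sigma)\le c_0\log K .
\]
Otherwise, $\sigma=c_0\log K/\log(2+\Delta)$ with $\Delta=\ell/\log K$. Then
$1+\ell/\sigma\le(2+\Delta)^2/c_0$, and
\[
\psi(\sigma,\ell)\le\sigma\big(1+\log(1+\ell/\sigma)\big)
\le c_0\big(4+2\log\tfrac1{c_0}\big)\log K .
\]
Both estimates contradict \eqref{count} when $c_0$ is small enough.
\end{proof}

The applications use the following consequence.

\begin{corollary}\label{cor:generic}
Let $\Psi(\omega)\in\R^{\T\times S}$ be a rational function of $\omega$, without poles on an
open subset $\Omega$ of a Euclidean space. Assume that every $G(\theta)$ lies in the closure
of $\Psi(\Omega)$. Given finitely many small maps, for almost every $\omega\in\Omega$ there is
an $X\in\R^{S\times K}$ such that $\Psi(\omega)X$ has positive distance from the union of
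their images.
\end{corollary}
\begin{proof}
Let $F_1,F_2,\dots$ be the polynomials given by Theorem~\ref{thm:core}. By continuity, each
$F_i(\Psi(\omega)X)$ is a nonzero rational function of $(\omega,X)$. Their product is nonzero
almost everywhere. By Fubini's theorem, for almost every $\omega$ there is an $X$ such that
$\Psi(\omega)X$ lies outside the zero set of $\prod_iF_i$. This set is closed and contains
all the images.
\end{proof}

\section{Coarse spaces for problems with high contrast coefficients}\label{sec:sap}
In this section, we compare the costs of the WAP and the SAP for an isotropic problem. Let
$\E$ be the set of lattice edges with at least one endpoint in the grid. For positive weights
$\kappa=(\kappa_e)_{e\in\E}$, the five-point matrix with Dirichlet boundary conditions is
defined by
\[
\bu^TA(\kappa)\bu=\sum_{e=\{a,b\}\in\E}\kappa_e\,(u(a)-u(b))^2 .
\]
We take $\kappa\in[1,2]^\E$ and add a weight $\Lambda\ge1$ to the disjoint edges
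$\{a,a+e_1\}$, $a\in S$, which we call stiff. Denote the resulting matrix by
$A=A(\kappa,\Lambda)$, and let $D=2\diag(A)$.

Let $H(\kappa)\bg\in\R^\T$ be the harmonic extension of $\bg\in\R^S$, defined by $\bu|_S=\bg$
and $(A(\kappa)\bu)(a)=0$ for $a\in\T^\circ$. These equations involve only values on $\T$.

\begin{lemma}\label{lem:harmonic}
Corollary~\ref{cor:generic} applies to $\Psi=H$ on $\Omega=(0,\infty)^\E$.
\end{lemma}
\begin{proof}
By Cramer's rule, $H$ is rational without poles on $\Omega$. Given $\theta$, assign to the
edges $\{a,a+e_1\}$ and $\{a,a+e_2\}$, $a\in\T^\circ$, the weights $\epsilon^{-|a|}\theta_a$
and $\epsilon^{-|a|}(1-\theta_a)$. Give all other edges the weight $\epsilon$. Multiply the
equation at $a$ by $\epsilon^{|a|}$. As $\epsilon\to0$, the equations converge to the
nonsingular system \eqref{recursion}, and so $H(\kappa)\to G(\theta)$.
\end{proof}

\begin{theorem}\label{thm:sap}
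Let $2\le K\le N/4$, and consider prolongations $P$ with at most $n/K$ columns. They may
depend on $\kappa$ and $\Lambda$ in any way.
\begin{enumerate}
\item[(i)] For almost every $\kappa\in[1,2]^\E$, there is a $\gamma=\gamma(N,K,\kappa)>0$
such that the following holds for all $\Lambda\ge1$. If $P$ is computed by a circuit of size
$s$ and depth at most $\ell$ with $n+s\le n\,\sigma(K,\ell)$, then \eqref{SAP} requires
$\eta\ge\gamma\sqrt\Lambda$.
\item[(ii)] For all $\kappa\in[1,2]^\E$ and $\Lambda\ge1$, there is a product $P$ of
$O(\log K)$ matrices, with $O(n\log K)$ nonzeros in total, that satisfies \eqref{SAP} with
$\eta=O(K)$.
\item[(iii)] For all such $\kappa$ and $\Lambda$, there is a $P$ with one nonzero in each row
that satisfies \eqref{WAP} with $\eta_w=O(\sqrt K)$.
\end{enumerate}
The constants in {\rm(ii)} and {\rm(iii)} are absolute.
\end{theorem}
\begin{proof}
(i) For each admissible circuit graph with $n_c\le n/K$ inputs, consider the map that sends
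the weights and a matrix $Y\in\R^{n_c\times K}$ to the rows of $PY$ indexed by $\T$. It has
at most $s+n$ variables and degree at most $\ell+1$, so it is small. There are finitely many
such maps. By Lemma~\ref{lem:harmonic}, for almost every $\kappa$ there is an $X$ such that
$H(\kappa)X$ has distance $\beta>0$ from all their images.

For a column $\bg$ of $X$, let $\bu\in\R^n$ equal $g(a)$ at both ends of each stiff edge
$\{a,a+e_1\}$, and let $A(\kappa)\bu$ vanish at all other nodes. Then
$\bu|_\T=H(\kappa)\bg$. The vector $A\bu=A(\kappa)\bu$ does not depend on $\Lambda$, and it
is supported on nodes at which $D\ge\Lambda$. By \eqref{SAP}, there is a $\bu_c$ with
\[
\lambda_{\min}(A(\kappa))^{\frac12}\,\|\bu-P\bu_c\|\le\|\bu-P\bu_c\|_A
\le\eta\,\Lambda^{-\frac12}\|A(\kappa)\bu\| .
\]
Taking these vectors $\bu_c$ as the columns of $Y$, we obtain
$\beta\le C\eta\Lambda^{-1/2}$, where $C$ depends only on $N$, $\kappa$, and $X$.

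(ii) In Section~\ref{sec:nd}, let $\Sigma$ consist of the endpoints of the stiff edges. Take
$P=P_1\cdots P_\ell$ with $4K\le2^\ell<8K$. This is the $A$-harmonic extension from
$\Gamma_\ell$, and $|\Gamma_\ell|\le2N+n/(2K)\le n/K$. The error
$\be=\bu-P(\bu|_{\Gamma_\ell})$ vanishes on $\Gamma_\ell$ and is $A$-orthogonal to
$\Range(P)$. Outside $\Sigma$ we have $D\le16$, so the Friedrichs inequality on the cells
gives $\|\be\|_D\le CK\|\be\|_A$. Therefore,
\[
\|\be\|_A^2=\be^TA\bu\le\|\be\|_D\,\|D^{-\frac12}A\bu\|
\le CK\,\|\be\|_A\,\|D^{-\frac12}A\bu\| .
\]

(iii) Let each stiff edge be an aggregate. Group the other nodes by squares of side
$\lceil3\sqrt K\rceil$, truncated at the boundary of the grid. This gives at most $n/K$
aggregates, and we use piecewise constants on them. On a stiff edge, the squared $D$-norm of
the deviation of $\bv$ from its mean is at most eight times the energy of that edge. On any
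other aggregate, we subtract the mean of $\bv$ over the whole square and use $D\le16$,
$\kappa\ge1$, and the discrete Poincar\'e inequality.
\end{proof}

Applied to the prolongation in (iii), the exact modification of \cite{HV} satisfies
\eqref{SAP} with $\eta=O(\sqrt K)$ for every $\Lambda$. Part (i) with $\ell=1$ shows that any
explicit matrix with at most $n/K$ columns and a contrast-independent SAP constant has more
than $(c_0K^{c_0}-1)n$ nonzeros once $\Lambda$ is large. Factoring the prolongation over
$O(\log K)$ levels reduces the cost to order $n\log K$ and no further.

\section{Preconditioners and direct solvers}\label{sec:precond}
In this section, we show that for tensor coefficients, convergence alone already forces a
method to solve the transport equation.

\subsection{The Anisotropic Problem}
Consider $-\operatorname{div}(\mathcal K\nabla u)=f$ on the unit square, with $u=0$ on the
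boundary. We use linear finite elements on the uniform mesh with $N\times N$ interior nodes
in which each triple $a$, $a+e_1$, $a+e_2$ spans a triangle. For
$\theta\in(0,1)^{\T^\circ}$ and $\Lambda\ge1$, set
\[
\mathcal K=I+\Lambda\,\bb_a\bb_a^T,\qquad\bb_a=(\theta_a,\,1-\theta_a)^T,
\]
on this triangle when $a\in\T^\circ$. On all other triangles, set $\mathcal K=I$. The
stiffness matrix $A=A_{\theta,\Lambda}$ has at most seven nonzeros in each row, and
\begin{equation}\label{energy}
\bu^TA\bu=\bu^TA(\mathbf 1)\bu+\frac\Lambda2\sum_{a\in\T^\circ}
\big(u(a)-\theta_au(a+e_1)-(1-\theta_a)u(a+e_2)\big)^2 ,
\end{equation}
where $A(\mathbf 1)$ is the five-point Laplacian.

Let $B$ be an SPD approximation of $A^{-1}$. The $m$th iterate $\bu_m$ of the preconditioned
conjugate gradient method, started from zero, is the $A$-orthogonal projection of
$\bu=A^{-1}\bbf$ onto the span of the vectors $(BA)^jB\bbf$, $0\le j<m$. For $m\ge1$, its
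worst-case reduction factor is
\[
\rho_m=\sup_{\bbf\ne0}\frac{\|\bu-\bu_m\|_A}{\|\bu\|_A}
\le\frac{\cond(BA)-1}{\cond(BA)+1}<1 ,
\]
where $\cond(BA)=\lambda_{\max}(BA)/\lambda_{\min}(BA)$.

\begin{lemma}\label{lem:cg}
For every $\bg\in\R^S$, there is a right-hand side $\bbf$ supported on $S$ such that
\[
\big\|\bu_m|_\T-G(\theta)\bg\big\|^2\le\frac{C\,\|\bg\|^2}{\Lambda(1-\rho_m^2)} ,
\]
where $C$ depends only on $N$ and $\theta$.
\end{lemma}
\begin{proof}
We first check that $\bu_m$ depends continuously on $\bbf$. Let $j\le m$ be the dimension of
the Krylov space at $\bbf_0$. The first $j$ Krylov vectors remain independent near $\bbf_0$,
so $\bu_j$ is continuous there. This settles the case $j=m$. If $j<m$, then $\bu_j=\bu_m=\bu$
at $\bbf_0$, and continuity follows from $\|\bu-\bu_m\|_A\le\|\bu-\bu_j\|_A$.

Let $Z$ be the Schur complement of $A$ on $S$, so that
$\|\bw\|_Z=\min\{\|\bv\|_A:\bv|_S=\bw\}$. The sum in \eqref{energy} vanishes for the
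extension of $G(\theta)\bg$ by zero. Hence $\|\bg\|_Z\le C\|\bg\|$, uniformly in $\Lambda$.

For $\bw\in\R^S$, let $\bbf$ be the extension of $Z\bw$ by zero. Then $\bu|_S=\bw$ and
$\|\bu\|_A=\|\bw\|_Z$, so that $\|\bw-\bu_m|_S\|_Z\le\rho_m\|\bw\|_Z$. The continuous map
$\bw\mapsto\bg+\bw-\bu_m|_S$ thus takes the $Z$-ball of radius $\|\bg\|_Z/(1-\rho_m)$ into
itself. By Brouwer's theorem, it has a fixed point, at which $\bu_m|_S=\bg$. Since $\bu_m$ is
an $A$-orthogonal projection of $\bu$, we have there
\[
(1-\rho_m^2)\|\bw\|_Z^2\le\|\bu_m\|_A^2=\bu_m^T\bbf=\bg^TZ\bw\le\|\bg\|_Z\|\bw\|_Z .
\]
It follows that $\|\bu_m\|_A^2\le\|\bg\|_Z^2/(1-\rho_m^2)$. By \eqref{energy}, the residual
of $\bu_m$ in the recursion \eqref{recursion} has squared norm at most
$2\|\bu_m\|_A^2/\Lambda$. The recursion is a nonsingular linear system that depends only on
$N$ and $\theta$, and the claim follows.
\end{proof}

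We can now prove our main result.

\begin{theorem}\label{thm:main}
For almost every $\theta\in(0,1)^{\T^\circ}$, there is a $\gamma=\gamma(N,\theta)>0$ such
that the following holds for all $\Lambda\ge1$. Let $B$ be any SPD matrix computed by a
circuit of size $s$ and depth at most $\ell$. If $m\ge1$ and
\begin{equation}\label{cheap}
n+s\le n\,\sigma(N,m\ell),
\end{equation}
then for $A=A_{\theta,\Lambda}$ we have
\[
\rho_m^2\ge1-\frac1{\gamma\Lambda}\qquad\text{and}\qquad\cond(BA)\ge\gamma\Lambda .
\]
\end{theorem}
\begin{proof}
Take $K=N$. Condition \eqref{cheap} implies $m<N$, because $\sigma(N,N)\le2c_0<1$. For each
circuit graph and each $m$ satisfying \eqref{cheap}, consider the matrix whose columns are the
restrictions to $\T$ of
\[
\sum_{j=0}^{m-1}c_{j,r}\,(BA)^jB\bbf_r,\qquad1\le r\le N,
\]
where the $\bbf_r$ are supported on $S$. We regard it as a polynomial function of the $s$
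weights, the at most $7n$ entries in the pattern of $A$, the at most $n$ entries of the
$\bbf_r$, and the at most $n$ numbers $c_{j,r}$. This map has at most $s+9n$ variables and
degree at most $m\ell+m+1\le3m\ell$, so it is small.

There are finitely many such maps. By Corollary~\ref{cor:generic} with $\Psi=G$, for almost
every $\theta$ there is an $X$ such that $G(\theta)X$ has distance $\beta>0$ from all their
images. Neither $X$ nor $\beta$ depends on $\Lambda$, $B$, or $m$. We apply
Lemma~\ref{lem:cg} to each column of $X$. The resulting iterates, restricted to $\T$, form a
matrix in one of the images. Hence $\beta^2\le C/(\Lambda(1-\rho_m^2))$, with $C$ depending
only on $N$, $\theta$, and $X$. This is the first inequality. The second follows from
\[
1-\rho_m^2\ge\frac{4\cond(BA)}{(\cond(BA)+1)^2}\ge\frac1{\cond(BA)} .
\]
\end{proof}

In particular, suppose that SPD preconditioners of depth $O(\log n)$ have condition numbers
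bounded independently of $\Lambda$, even by a bound that depends on $n$ and $\theta$. Then
their size is $\Omega(n\log n)$ for large $\Lambda$, and Proposition~\ref{prop:nd} shows that
this order is sharp. The directions $\bb_a$ may be taken arbitrarily close to a constant one.

\subsection{Multigrid with Sequential Smoothers}
A Gauss--Seidel sweep may have large depth, so we treat such smoothers separately. Let
$P_1,\dots,P_\ell$ have full column rank. Put ${\overline P}_0=I$,
${\overline P}_j=P_1\cdots P_j$, and $A_j={\overline P}_j^TA{\overline P}_j$, and assume that
the coarsest matrix $A_\ell$ has order at most $\sqrt n$. Let $\Pi_1,\dots,\Pi_J$ be the
$A$-orthogonal projections onto the individual columns of
${\overline P}_0,\dots,{\overline P}_{\ell-1}$ and onto $\Range({\overline P}_\ell)$.

By a {\em cycle with $k$ steps}, we mean an iteration whose error propagation matrix $E$ is a
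product of $k$ factors of the form $I-\sum_i\omega_i\Pi_i$ with $|\omega_i|\le2$. This
includes V-, W-, and F-cycles with damped Jacobi or Gauss--Seidel smoothing in any ordering.

\begin{corollary}\label{cor:mg}
Let $\theta$ be as in Theorem~\ref{thm:main}, and let $A=A_{\theta,\Lambda}$. If
\[
3\Big(n+\sum_{j=1}^\ell\nnz(P_j)\Big)\le n\,\sigma(N,3\ell),
\]
then every cycle with $k$ steps satisfies $\|E\|_A\ge1-C\Lambda^{-1/2}$, where $C$ depends
only on $N$, $\theta$, and $k$.
\end{corollary}
\begin{proof}
Define the additive preconditioner $B=B_0$ by $B_\ell=A_\ell^{-1}$ and
$B_{j-1}=\diag(A_{j-1})^{-1}+P_jB_jP_j^T$. It has size at most $2n+3\sum_j\nnz(P_j)$ and
depth at most $2\ell+1\le3\ell$. Since $BA=\sum_i\Pi_i$, we have $\lambda_{\max}(BA)\le J$.
By Theorem~\ref{thm:main} with $m=1$, there is a vector $\be$ with $\|\be\|_A=1$ and
$\|\Pi_i\be\|_A\le\mu:=(J/(\gamma\Lambda))^{1/2}$ for all $i$. Let $d_j$ be the $A$-distance
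from $\be$ to its image after $j$ steps. Then $d_0=0$ and $d_{j+1}\le d_j+2J(\mu+d_j)$. Hence
$\|E\be\|_A\ge1-(1+2J)^k\mu$. The hypothesis bounds $J$ in terms of $N$.
\end{proof}

Thus, with $O(\log n)$ levels and a number of steps independent of $\Lambda$, uniform
convergence requires $\Omega(n\log n)$ nonzeros in the prolongations alone.

\subsection{Exact Inversion}
Our last result concerns the five-point matrices $A(\kappa)$ of Section~\ref{sec:sap}, without
stiff edges.

\begin{theorem}\label{thm:direct}
For almost every $\kappa\in[1,2]^\E$, every circuit of size $s$ and depth at most $\ell$ that
computes $A(\kappa)^{-1}$ satisfies $n+s>n\,\sigma(N,\ell)$. In particular,
$s=\Omega(n\log n)$ when $\ell=O(\log n)$.
\end{theorem}
\begin{proof}
Take $K=N$. For a circuit graph with $n+s\le n\,\sigma(N,\ell)$, let $B$ be the matrix that
it computes, and let $Y\in\R^{n\times N}$ have columns supported on $S$. The map that sends
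the weights and $Y$ to the rows of $BY$ indexed by $\T$ is small. If $B=A(\kappa)^{-1}$ for
some weights, then the image of this map contains $H(\kappa)X$ for every $X$. Indeed, take
$Y|_S=ZX$, where $Z$ is the Schur complement of $A(\kappa)$ on $S$. By
Lemma~\ref{lem:harmonic}, this happens only for a null set of $\kappa$.
\end{proof}

\begin{remark}
Some restriction on the depth is necessary in Theorem~\ref{thm:direct}. The marching method
\cite{BankRose,Bank} computes the solution row by row from a guess for the first row, corrects
the guess with one precomputed $N\times N$ matrix, and marches again. In exact arithmetic,
this is a circuit of size $O(n)$ and depth $O(\sqrt n)$.
\end{remark}

\section{Conclusions}\label{sec:concl}
In this paper, we determined the cost of coefficient-independent estimates for methods of
logarithmic depth on a two-dimensional grid. For isotropic problems with high contrast,
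passing from the WAP to the weighted SAP costs a factor of order $\log K$ in the worst case
when $O(\log K)$ levels are used. The fill-in observed in \cite{HV} therefore cannot be
removed entirely by a different construction. For tensor coefficients, the same obstruction
applies to preconditioning itself, and nested dissection has the optimal order of complexity
among SPD preconditioners of depth $O(\log n)$.

Two questions remain open. First, the constants $\gamma$ in Theorems~\ref{thm:sap} and
\ref{thm:main} depend on $n$, and we have not estimated them. Our results therefore do not
exclude linear complexity when the contrast is bounded by a power of $n$. Second, apart from
the cycles in Corollary~\ref{cor:mg}, they give no superlinear bound for preconditioners whose
depth is a power of $n$, such as incomplete factorizations in the natural ordering.

\end{document}
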